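# A SHORT PROOF OF TUY'S CONVERGENCE THEOREM FOR OUTER APPROXIMATION IN CONCAVE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A concave function may have many local minima on a convex set, so the convergence of a method for finding its global minimum has to rest on global information. For the problem

(P) Minimize $f(x)$, subject to $x\in D$,

where $f:R^n\to R$ is concave and $D\subset R^n$ is nonempty, closed and convex, *outer approximation* methods draw this information from polyhedra containing $D$. One minimizes $f$ over such a polyhedron, removes the outcome by a linear cut, and repeats.

The idea is familiar from the convex programming methods of Kelley [5] and Veinott [8], and Hoffman [3] applied it to concave minimization over a compact convex set. Tuy [7] gave a general scheme which also admits an unbounded $D$. A relaxed problem may then return a direction instead of a point. His main result [7, Theorem 4.1] assumes an interior point $x^0$ of $D$, a bounded level set $\{x: f(x)=\alpha\}$ with $\alpha<f(x^0)$, and a condition (\*) on limits of cuts. It asserts that an infinite run generates either a bounded sequence of points whose cluster points solve (P), or a sequence of directions whose cluster points are directions of halflines in $D$ on which $f$ is unbounded below.

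The hardest step in [7] is to show that a limit direction does not lead out of $D$. It is argued by contradiction, using the gauge of $D$, bounds on subgradients of a constraint function, a limit of supporting hyperplanes, and a cone over an auxiliary simplex. Two further compactness arguments control $f$ along the limit direction and bound the sequence of points.

Our purpose is to prove the same theorem, under the same hypotheses, from two direct estimates. The first replaces the two compactness arguments: on every ray from $x^0$ on which $f$ falls below $f(x^0)$, it eventually falls at one fixed linear rate. The second replaces the hardest step. If $D$ contains the ball of radius $r$ about $x^0$, and the ray in the $k$-th unit direction $u^k$ leaves $D$ at distance $t_k$, then

$$t_k\,\|u^k-u\|\ \ge\ r$$

for every cluster point $u$ of the directions. Thus the exit points recede to infinity as the directions approach $u$. Besides the definitions, we use only the continuity of a finite concave function, the Cauchy–Schwarz inequality, and the Bolzano–Weierstrass and intermediate value theorems.

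No novelty is claimed for the bounded case. The estimate used there is the classical one of cutting plane theory, going back to [5]; see [1, proof of Theorem 2.1] for a recent exposition. Our inequality for directions combines that estimate with the margin supplied by an interior point, as in the supporting hyperplane methods [3], [8]. Directions are also cut off at exit points in [2] and [9], in different algorithms designed for approximating recession cones. A textbook account of the unbounded case is given in [4, Chapter VI]. As we recall it, that account keeps the plan of [7] and also passes to a limit of supporting hyperplanes. We could not consult it while writing, so the detailed comparison above refers to [7].

Section 2 treats a bounded constraint set, and Section 3 contains the proof of the main theorem. Section 4 derives a bound on the number of iterations that return directions and deals with an additional reverse convex constraint.

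## 2. THE SCHEME FOR A BOUNDED CONSTRAINT SET

Starting from a polyhedron $S_1\supset D$, the methods considered here construct polyhedra

$$S_{k+1}=S_k\cap\{x: h_k(x)\le 0\},\qquad h_k(x)=\langle p^k,x\rangle+\eta_k ,$$

where $h_k\le0$ on $D$. Such a function $h_k$ is called a *cut*. We always scale it so that $\|p^k\|=1$, and we write $H_k=\{x:h_k(x)=0\}$. By construction,

$$D\subset S_l\subset S_k\quad\text{and}\quad h_k\le 0\ \text{ on } S_l\qquad (l>k). \tag{1}$$

The $k$-th *relaxed problem* is

($Q_k$) Minimize $f(x)$, subject to $x\in S_k$.

Any solution $x^k$ of it satisfies

$$f(x^k)\le\inf\{f(x):x\in D\}. \tag{2}$$

**ALGORITHM 1** ($D$ bounded). Choose a polytope $S_1\supset D$. For $k=1,2,\dots$:

a) Find a solution $x^k$ of ($Q_k$). If $x^k\in D$, or if a point $y\in D$ with $f(y)=f(x^k)$ is at hand, stop and return that feasible point.

b) Otherwise choose a cut with $h_k(x^k)>0$ and form $S_{k+1}$.

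Convergence of the hyperplanes $H_k$ means convergence of the pairs $(p^k,\eta_k)$. Tuy's condition on the cuts is the following.

(\*) *If, along some subsequence, $x^k\to\bar x\notin D$ and $H_k\to\bar H$, then $\bar H$ strictly separates $\bar x$ from $D$ (in particular, $\bar x\notin\bar H$).*

**THEOREM 2.1** ([7, Theorem 2.1]). *Let $D$ be bounded and let (\*) hold. If Algorithm 1 stops, it returns a solution of (P). If it does not, then $\{x^k\}$ has cluster points, and all of them solve (P).*

We put the argument in a form that does not require $D$ to be bounded.

**LEMMA 2.1.** *Suppose that, for all large $k$, the point $x^k$ solves ($Q_k$) and $h_k(x^k)>0$. If (\*) holds, then every cluster point $\bar x$ of $\{x^k\}$ solves (P).*

*Proof.* Take a subsequence along which $x^k\to\bar x$ and the unit vectors $p^k$ converge to some $p$. By (1), $h_k(x^l)\le0$ for $l>k$, so $h_k(\bar x)\le0$. Hence

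$$0<h_k(x^k)\le h_k(x^k)-h_k(\bar x)\le\|x^k-\bar x\| .$$

Along the subsequence, therefore, $\eta_k=h_k(x^k)-\langle p^k,x^k\rangle\to-\langle p,\bar x\rangle$. So $H_k$ tends to a hyperplane passing through $\bar x$, and (\*) forces $\bar x\in D$. By (2) and the continuity of $f$, the point $\bar x$ is optimal. □

*Proof of Theorem 2.1.* The first assertion follows from (2). The second follows from Lemma 2.1, since $\{x^k\}$ lies in the compact set $S_1$. □

## 3. THE SCHEME FOR A POSSIBLY UNBOUNDED CONSTRAINT SET

By an *optimal direction* of ($Q_k$) we mean a unit vector which is the direction of a halfline in $S_k$ on which $f$ is unbounded below. A concave minimization problem over a nonempty polyhedron has either a solution or an optimal direction [6, Section 32]. This fact serves only to show that step a) below can be carried out.

**ALGORITHM 2** ($D$ possibly unbounded). Choose $x^0\in\operatorname{int}D$ and a polyhedron $S_1\supset D$. For $k=1,2,\dots$:

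a) Find an optimal direction $u^k$ of ($Q_k$) and go to b), or find a solution $x^k$ and go to c).

b) Let $\Gamma_k=\{x^0+tu^k:t\ge0\}$. If $\Gamma_k\subset D$, stop and return $\Gamma_k$. Otherwise $\Gamma_k\cap D$ is a segment $[x^0,z^k]$, with $z^k=x^0+t_ku^k$ on the boundary of $D$. Choose a cut with $h_k(z^k)=0$ and go to d).

c) If $x^k\in D$, stop and return $x^k$. If $f(x^k)=f(x^0)$, stop and return $x^0$. Otherwise choose a cut with $h_k(x^k)>0$ and go to d).

d) Form $S_{k+1}$.

**THEOREM 3.1** ([7, Theorem 4.1]). *Let $x^0\in\operatorname{int}D$, let the set $\{x:f(x)=\alpha\}$ be bounded for some $\alpha<f(x^0)$, and let (\*) hold. If Algorithm 2 stops, it returns a solution of (P) or a halfline in $D$ on which $f$ is unbounded below. If it does not stop, one of the following occurs.*

(i) *From some iteration on, it generates points $x^k$. They form a bounded sequence, and each of its cluster points solves (P).*

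(ii) *Every iteration generates a direction $u^k$. For each cluster point $u$ of $\{u^k\}$, the halfline $\{x^0+tu:t\ge0\}$ lies in $D$, and $f$ is unbounded below on it.*

After a translation and the addition of a constant to $f$, we may assume that

$$x^0=0,\qquad f(0)=0,\qquad\alpha<0 .$$

Fix $r,R>0$ such that $\|x\|\le r$ implies $x\in D$, and $f(x)=\alpha$ implies $\|x\|\le R$. Put $c=-\alpha/R>0$. The two estimates are as follows.

**LEMMA 3.1.** *If $\|u\|=1$ and $f(su)<0$ for some $s>0$, then*

$$f(tu)\le-ct\qquad\text{for all } t\ge R .$$

*Proof.* By concavity, $f(tu)/t$ is nonincreasing in $t>0$. It is negative at $t=s$, so $f(tu)\to-\infty$. Hence $f(\tau u)=\alpha$ for some $\tau>0$, and necessarily $\tau\le R$. For $t\ge R$ we get $f(tu)/t\le\alpha/\tau\le\alpha/R=-c$. □

**LEMMA 3.2.** *Let the cut $h_k$ be constructed in step* b), *and let $u$ be a direction $u^l$ with $l>k$, or a limit of such directions. Then*

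$$t_k\,\|u^k-u\|\ge r .$$

*Proof.* For $l>k$, (1) shows that $h_k\le0$ on a halfline of direction $u^l$, so $\langle p^k,u^l\rangle\le0$. Hence $\langle p^k,u\rangle\le0$. Since $rp^k\in D$, we also have $h_k(rp^k)\le0=h_k(t_ku^k)$. Therefore

$$r\le t_k\langle p^k,u^k\rangle\le t_k\langle p^k,u^k-u\rangle\le t_k\|u^k-u\| .\qquad\square$$

*Proof of Theorem 3.1.* If $f$ is unbounded below on a halfline $\{y+tu^k:t\ge0\}$, it is also unbounded below on $\Gamma_k$, because $f(2tu^k)+f(2y)\le2f(y+tu^k)$. This justifies a stop in b), and (2) justifies a stop in c). Assume now that the algorithm does not stop.

(i) Suppose that some iteration $m$ generates a point $x^m$. Then $f\ge f(x^m)$ on $S_k$ for all $k\ge m$, so all later iterations generate points. By (2) and the failure of the stopping test,

$$f(x^m)\le f(x^k)<0\qquad(k\ge m).$$

Apply Lemma 3.1 to $u=x^k/\|x^k\|$. It shows that either $\|x^k\|<R$ or $c\|x^k\|\le-f(x^k)\le-f(x^m)$. Thus $\{x^k\}$ is bounded, and its cluster points solve (P) by Lemma 2.1.

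(ii) Otherwise every iteration generates a direction. Let $u^k\to u$ along a subsequence. By Lemma 3.2, $t_k\to\infty$ along it. Fix $t\ge R$. For all large $k$ in the subsequence we have $tu^k\in[0,z^k]\subset D$, while $f(tu^k)\le-ct$ by Lemma 3.1. In the limit,

$$tu\in D,\qquad f(tu)\le-ct\qquad(t\ge R).$$

Since $D$ is convex and contains $0$, it contains the whole halfline of direction $u$, and $f$ is unbounded below on this halfline. □

*Remark 3.1.* The hypothesis on the level set enters only through Lemma 3.1, but it cannot be omitted. In $R^2$ take

$$f(\xi,\zeta)=-\xi,\qquad D=\{\zeta\ge\xi^2\},\qquad x^0=(0,1),\qquad S_1=\{\zeta\ge0,\ \zeta\ge-2\xi-1\}.$$

Choose for $u^k$ the extreme direction of $S_k$ on which $f$ decreases, and let $m_k$ be its slope. The cuts are tangents to the parabola, and one finds $m_1=0$ and $m_{k+1}=m_k+\sqrt{m_k^2+4}$. Hence $u^k\to(0,1)$, a direction in which $f$ is constant.

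## 4. TWO FURTHER CONSEQUENCES OF THE ESTIMATES

Lemma 3.2 holds at every iteration that constructs a cut in step b), so it gives a quantitative statement as well. We keep the normalization and the constants of Section 3.

**COROLLARY 4.1.** *Assume the hypotheses of Theorem 3.1, and let $M\ge-\alpha$. At most $\bigl(1+\frac{2M}{cr}\bigr)^n$ iterations of Algorithm 2 generate a point $z^k$ with $f(z^k)\ge-M$. In particular, in case* (ii) *the feasible points $z^k$ satisfy $f(z^k)\to-\infty$.*

*Proof.* Put $T=M/c\ge R$. By Lemma 3.1, $f(z^k)\ge-M$ implies $t_k\le T$. By Lemma 3.2, the directions $u^k$ with $t_k\le T$ are at mutual distances at least $r/T$. The open balls of radius $r/(2T)$ about them are therefore disjoint, and they lie in the ball of radius $1+r/(2T)$ about $0$. Comparing volumes, there are at most $(1+2T/r)^n$ of them. □

The proof also covers the nonconvex problem of [7, Section 7]. Let $D=C\setminus G$, where $C$ is closed and convex, $G$ is open, convex and bounded, and $x^0\in\operatorname{int}D$. Modify Algorithm 2 by starting from $S_1\supset C$, by minimizing over $S_k\setminus G$ in step a), and by putting $C$ in place of $D$ in steps b) and c) and in the definition of a cut.

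**COROLLARY 4.2.** *Suppose that $\{x:f(x)=\alpha\}$ is bounded for some $\alpha<f(x^0)$ and that (\*) holds with $C$ in place of $D$. Then the conclusions of Theorem 3.1 hold for the modified algorithm, except that a bounded initial part may have to be removed from each halfline.*

*Proof.* The sets $S_k\setminus G$ decrease and contain $D$. So (2) still holds, and the proof that $\{x^k\}$ is bounded is unchanged. The proof of Lemma 2.1 places every cluster point in $C$. Such a point lies outside $G$ because $G$ is open, and it is then optimal by (2).

Lemmas 3.1 and 3.2 and part (ii) of the proof apply with $C$ in place of $D$. They yield a halfline in $C$ on which $f$ is unbounded below, as does a stop in b). Since $G$ is bounded, such a halfline lies in $D$ from some point on. Finally, a stop in c) returns a point of $D$, which is optimal by (2). □
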